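\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Os}{O^{*}}
\newcommand{\eps}{\varepsilon}

\title{Retrieval Sequencing with Side Access:\\
Polynomial for Three Stacks, NP-Hard for Nineteen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot retrieves $n$ requested bins, one per cycle, from the side of a row
of stacks. Every bin in its way must be lifted, and the retrieval order
should minimize the total number of lifted bins. G\"ul (2026) solved this
problem for two stacks in $O(n^6)$ time and left its complexity open for
three or more stacks. We solve it for two stacks in $O(n^3)$ time and for
three stacks in $O(n^{11})$ time. We then prove that its decision version
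is strongly NP-complete for every fixed number $m\ge19$ of stacks. We also
disprove G\"ul's conjecture that every feasible three-stack instance has a
recursively decomposable optimal order. The cases $4\le m\le18$ remain
open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A compact storage system saves floor space by placing stacks of bins side
by side without aisles. In a system with side access, a robot reaches a
requested bin, called a target, by driving across the preceding stacks
while the bins in its way are held up. Lifting these bins consumes energy.

We consider a known pick list of $n$ targets in $m$ stacks, with one target
retrieved per cycle. Each retrieval shortens a stack. This makes some later
cycles cheaper, but it can also leave the robot without support at the
height of a target farther from the entry. We ask how the difficulty of
finding an order of minimum energy depends on $m$.

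\paragraph{Previous work.}
The system is due to \citet{FN}. \citet{FGGN} study the variant in which a
cycle may retrieve several targets and prove it strongly NP-complete. Their
reduction relies on the grouping of targets into cycles, a decision that is
absent here.

The closest work is that of \citet{Gul}, who introduces the single-target
problem. That paper expresses the energy through a pairwise penalty, proves
that optimal orders are laminar within each stack, and solves the two-stack
case in $O(n^6)$ time. For three stacks, it optimizes over a class of
recursively decomposable orders and conjectures that the class always
contains an optimum. It also asks whether the problem is polynomial for
every fixed $m$, and whether it is NP-hard when $m$ is part of the input.
We know of no later progress on these questions.

Our hardness proof passes through a spin glass in a magnetic field on a
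grid, a problem shown NP-hard by \citet{Barahona}. The idea of combining
heavy gadgets of twins with light links comes from the Max-Cut reductions
of \citet{ABMR} and \citet{FMOS}.

\paragraph{Our Contribution.}
We show that, in an optimal order, a target of stack~2 waits for a lower
target only if it is inaccessible at the start. The first two stacks can
therefore be described by three counters. This reduces the running time for
two stacks to $O(n^3)$ and gives an exact $O(n^{11})$-time algorithm for
three stacks (Theorem~\ref{thm:alg}). The conjectured route to three stacks
fails: there is an instance in which no optimal order is recursively
decomposable (Theorem~\ref{thm:conj}).

Our main result is strong NP-completeness for every fixed $m\ge19$
(Theorem~\ref{thm:hard}). Thus the problem is NP-hard when $m$ is part of
the input and, unless $\mathrm P=\mathrm{NP}$, it is not polynomial for
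every fixed $m$.

Section~\ref{sec:model} states the problem, and Section~\ref{sec:alg} gives
the algorithms. Section~\ref{sec:level} introduces an assignment problem
and uses it to refute the conjecture. Section~\ref{sec:hard} proves
hardness, and Section~\ref{sec:conclusion} lists open problems. The longer
proofs are in the appendix.

\section{Problem Statement and Known Structure}\label{sec:model}

The stacks are numbered $1,\dots,m$ from the entry. Stack $t$ starts with
$n(t)$ bins, of which $m_t$ are targets. The height of a bin is the number
of bins beneath it. Target $j$ lies in stack $s(j)$ at initial height
$h(j)$. ``Lower'' and ``higher'' targets always refer to the same stack.

The \emph{ceiling} of stack $s$ is the smallest current number of bins in
stacks $1,\dots,s-1$; it is infinite for $s=1$. Ceilings never increase. A
target is \emph{accessible} if its current height $y$ is at most the
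ceiling of its stack. Retrieving it lifts the bins above it and all bins at
heights at least $y$ in the preceding stacks. Afterward, the bins above it
are one position lower. An order $\pi$ is \emph{feasible} if each target is
accessible at its turn. We seek a feasible order minimizing the total
number $E(\pi)$ of lifted bins.

Let $r_j$ be the number of lower targets retrieved before $j$. We write
$z^+=\max(z,0)$ and use $[\,\cdot\,]$ for the indicator of a condition.
Running times count arithmetic operations.

\begin{lemma}[Penalty identity and laminarity; \citealp{Gul}, Lemma 1 and
Corollary 1]\label{lem:gul}
\leavevmode
\begin{itemize}
\item[(a)] For feasible $\pi$, the energy $E(\pi)$ is an explicit instance
constant plus the penalty
\[
P(\pi)=\sum_j s(j)\,r_j+\#\{(i,j): s(i)<s(j),\ j\text{ precedes }i\}.
\]
\item[(b)] In every optimal order, the lower targets that precede $j$ are
the first $r_j$ targets below $j$.
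\end{itemize}
\end{lemma}

\section{Two and Three Stacks: Polynomial-Time Algorithms}\label{sec:alg}

We first determine when a target waits for lower ones
(Section~\ref{sec:delay}) and then derive the dynamic programs
(Section~\ref{sec:dp}).

\subsection{The Structure of Delays}\label{sec:delay}

The next two lemmas hold for every $m$. Let $H_j$ be the ceiling of stack
$s(j)$ when $j$ is retrieved.

\begin{lemma}[Tight delays]\label{lem:tight}
In a feasible order, let $r_j\ge1$ and let $i$ be the last lower target
retrieved before $j$. If $j$ is accessible just before $i$ is retrieved,
then exchanging $i$ and $j$ preserves feasibility and reduces the penalty by
$s(j)$. In a feasible order that admits no such exchange,
$r_j=(h(j)-H_j)^+$ for every $j$.
\end{lemma}

\begin{proof}
Put $y=h(j)-r_j\le H_j$. Just before $i$ is retrieved, $j$ has height $y+1$
and $i$ has height at most $y$. Every target of their stack retrieved between
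them is higher than both. The exchange therefore reduces $r_j$ by one and
changes no other count $r$ and no ceiling. Target $i$ is accessible at its
new position because its height is at most $y\le H_j$.

If the exchange does not apply, the ceiling at the turn of $i$ is at most
$y$. Hence $H_j=y$. For $r_j=0$, the formula follows from feasibility.
\end{proof}

Call a target of stack~2 \emph{high} if $h(j)>n(1)$, and \emph{low}
otherwise.

\begin{lemma}[Two chains in stack 2]\label{lem:chains}
In every optimal order, each low target has $r_j=0$, and the high targets
are retrieved from bottom to top.
\end{lemma}

\begin{proof}
Suppose that $j$ is low and $r_j\ge1$, and let $i$ be as in
Lemma~\ref{lem:tight}. Target $j$ is accessible at the start, but not at
the turn of $i$. Consider the last moment before that turn at which $j$ is
accessible. At this moment the height of $j$ equals the number of bins in
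stack~1, and the next retrieval is from stack~1.

From then until its own retrieval, the height of $j$ is at least the number
of bins in stack~1, with equality at the end, by the proof of
Lemma~\ref{lem:tight}. This period thus contains some number $d\ge1$ of
retrievals from stack~1 and exactly $d$ retrievals of targets below $j$. It
contains no retrieval of a target above $j$.

Move $j$ to the start of the period. During the period, stack~2 still has
at least as many bins as stack~1, so no ceiling changes. The new order is
feasible, and the penalty changes by at most $d-2d<0$. This is a
contradiction.

If $j$ and $j'$ are high and $j$ is above $j'$, then
$r_j\ge h(j)-n(1)>h(j)-h(j')$. By Lemma~\ref{lem:gul}(b), $j'$ precedes
$j$.
\end{proof}

\subsection{The Dynamic Programs}\label{sec:dp}

Define an acyclic graph whose node $(k,i,l)$ records that the top $k$
targets of stack~1, the bottom $i$ high targets, and the top $l$ low targets
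have been retrieved. A node has up to three outgoing arcs:
\begin{itemize}
\item Retrieve the next target of stack~1, at cost $0$.
\item Retrieve the next low target $j$ if $h(j)\le n(1)-k$, at cost
$m_1-k$.
\item Retrieve the next high target $j$ if $h(j)-i-l\le n(1)-k$, at cost
$2(i+l)+m_1-k$.
\end{itemize}
For $z=(k,i,l)$, put $H(z)=\min\{n(1)-k,\,n(2)-i-l\}$ and
$R(z)=m_1+m_2-k-i-l$.

Number the targets of stack~3 from top to bottom. For nodes $u,v$ and
$j>j'$, let $f(j,j',u,v)$ be the shortest-path distance from $u$ to $v$.
For $j\le j'$, let
\begin{equation}\label{eq:dp}
f(j,j',u,v)=\min_z\bigl\{f(j+1,j+r,u,z)+3r+R(z)+f(j+r+1,j',z,v)\bigr\},
\end{equation}
where $r=(h(j)-H(z))^+$ and $z$ ranges over the nodes with $r\le j'-j$. An
empty minimum is $+\infty$.

\begin{theorem}[Two and three stacks]\label{thm:alg}
The retrieval sequencing problem can be solved in $O(n^3)$ time for two
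stacks and in $O(n^{11})$ time for three stacks.
\end{theorem}

\begin{proof}
For two stacks, each path from the initial to the final node is a feasible
order whose penalty is the length of the path. By Lemmas~\ref{lem:tight}
and~\ref{lem:chains}, every optimal order is such a path. The graph has
$O(n^3)$ nodes and arcs.

For three stacks, induction shows that a finite value $f(j,j',u,v)$ is
attained by a $u$--$v$ path with the targets $j,\dots,j'$ inserted. Each
inserted target is preceded by exactly $r$ lower ones, is accessible, and is
charged its share $3r+R(z)$ of the penalty. The value for the full interval
and the initial and final nodes is therefore the penalty of a feasible
order, if it is finite.

Conversely, an optimal order follows a path in the graph. Its top stack-3
target is retrieved at some node $z$, and Lemma~\ref{lem:tight} gives the
value of $r$ in~\eqref{eq:dp}. By Lemma~\ref{lem:gul}(b), the stack-3
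targets before and after it are the two intervals in~\eqref{eq:dp}. The same
argument applies within both intervals, so $f$ is at most the optimal
penalty. There are $O(n^8)$ states, each with $O(n^3)$ choices of $z$.
\end{proof}

Recurrence~\eqref{eq:dp} adapts the two-stack interval recursion of
\citet{Gul}, with a node of our graph in place of the stack-1 counter.

\section{Level Assignments and the Recursive Decomposition}\label{sec:level}

We describe a family of storage instances that is equivalent to an
assignment problem (Section~\ref{sec:clock}). Its first application is the
counterexample (Section~\ref{sec:counter}).

\subsection{An Exact Reduction}\label{sec:clock}

A \emph{level instance} consists of positive integers $c$ and $T$ and of
targets in stacks $c+1,\dots,m$. Target $j$ has an integer \emph{deadline}
$D_j$, possibly negative. Deadlines within a stack are distinct, and lower
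targets have larger deadlines. An \emph{assignment} gives each target a
level $\tau_j\in\{0,\dots,T\}$. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
\#\{i\text{ lower than }j:\ \tau_i\le\tau_j\}\ \ge\ \tau_j-D_j
\qquad\text{for all }j.
\end{equation}
Its cost is
\begin{equation}\label{eq:cost}
C(\tau)=\sum_j\bigl[c\,(T-\tau_j)+s(j)(\tau_j-D_j)^+\bigr]
+\#\{(i,j):s(i)<s(j),\ \tau_i>\tau_j\}.
\end{equation}
We call the bracket the \emph{own cost} of $j$ and the counted pairs
\emph{inverted}. A target is \emph{on time} if $\tau_j=D_j$.

To obtain a storage instance, let $H$ be the maximum of $T$ and all
deadlines. Each of the \emph{clock stacks} $1,\dots,c$ has $H$ bins, of which
the top $T$ are targets. Place target $j$ at height $H-D_j$. Pad every stack
$s>c$ with non-target bins so that it never has fewer than $H$ bins. In a
retrieval order, the level of $j$ is the largest number of bins removed from
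one clock stack before $j$. Thus $H_j=H-\tau_j$.

\begin{lemma}[Level reduction]\label{lem:level}
The minimum penalty of this storage instance is $P_0+\min C(\tau)$, where
$\tau$ ranges over admissible assignments and $P_0$ is computable in time
polynomial in $c$ and $T$. The levels of an optimal order form an optimal
assignment, and the targets of one level are retrieved in nondecreasing order
of stack index.
\end{lemma}

\begin{proof}
A \emph{round} retrieves the top bins of stacks $1,\dots,c$ in this order.
For the clock stacks alone, $T$ rounds use no energy. Their penalty $P_0$ is
therefore minimal.

In a feasible order, $r_j\ge(\tau_j-D_j)^+$, and~\eqref{eq:adm} holds
because levels are nondecreasing along the order. At least $c(T-\tau_j)$
clock targets follow $j$. Hence $P\ge P_0+C(\tau)$, and equality requires the
stated order within each level.

Conversely, let $\tau$ be admissible. Retrieve the levels in turn, with one
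round between consecutive levels. Within a level, proceed by increasing
stack index and from bottom to top. This is feasible by~\eqref{eq:adm}. Now
apply the exchange of Lemma~\ref{lem:tight} as long as possible. Each
exchange preserves the stack visited at every position. It gives the earlier
of two levels to the earlier deadline, so by convexity it does not increase
$\sum_j s(j)(\tau_j-D_j)^+$. At the end, $r_j=(\tau_j-D_j)^+$ for the new
levels. The penalty is then at most $P_0$ plus the cost of the original
assignment.
\end{proof}

\subsection{Incompleteness of the Recursive Decomposition}\label{sec:counter}

A recursively decomposable order of the targets of stacks~2 and~3
\citep[Definition~1]{Gul} is split first at the top target of one of these
stacks. In particular, it has the following property.
\begin{quote}
(D)\quad For one of the stacks 2 and 3, the targets of the other stack that
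precede its top target form an initial segment, possibly empty, of the other
stack's top-to-bottom sequence.
\end{quote}
Conjecture~1 of \citet{Gul} asserts that every feasible three-stack instance
has an optimal order whose restriction to stacks~2 and~3 is recursively
decomposable.

\begin{theorem}[Counterexample]\label{thm:conj}
There is a feasible three-stack instance in which no optimal order satisfies
\textnormal{(D)}. Hence the conjecture is false.
\end{theorem}

The proof is in Appendix~\ref{app:conj}.

\section{Nineteen Stacks: Strong NP-Completeness}\label{sec:hard}

\begin{theorem}[Hardness for a fixed number of stacks]\label{thm:hard}
For every fixed $m\ge19$, it is strongly NP-complete to decide whether an
instance with $m$ stacks has a feasible retrieval order of energy at most a
given bound.
\end{theorem}

We reduce a quadratic problem (Section~\ref{sec:q3}) to a level instance
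(Section~\ref{sec:tracks}). Each binary variable becomes one target, which is
retrieved either near its deadline or much later, in a window of its own.
Condition~\eqref{eq:adm} ties the target to that window
(Section~\ref{sec:background}). Inverted pairs of such targets produce the
quadratic terms, and two further stacks set the linear terms
(Section~\ref{sec:reservoir}). Section~\ref{sec:exact} proves that the
reduction is exact.

\subsection{The Quadratic Problem Q3}\label{sec:q3}

An instance of \emph{Q3} has integer offsets $0=o_1<o_2<o_3$ and $N\ge2$
variables. Variable $x$ has a class $\mathrm{cl}(x)\in\{1,2,3\}$, an integer
position $p_x$, a key $k_x=p_x+o_{\mathrm{cl}(x)}$, and an integer
coefficient $\lambda_x$. Positions are distinct, keys are distinct, and all
numbers are given in unary. Two variables are \emph{adjacent}, written
$x\sim y$, if their positions and keys are ordered oppositely. The task is to
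minimize
\[
Q(\xi)=\sum_x\lambda_x\xi_x+\sum_{\{x,y\}:\,x\sim y}\xi_x\xi_y,
\qquad \xi\in\{0,1\}^N.
\]

\begin{lemma}[Hardness of Q3]\label{lem:q3}
Deciding whether $\min Q$ is at most a given bound is NP-hard.
\end{lemma}

The proof is in Appendix~\ref{app:q3}.

\subsection{Variables and Background}\label{sec:tracks}

Translate the positions so that the smallest one, $p_{\min}$, exceeds $9o_3$
and all are below $2p_{\min}$. Number the variables $x_1,\dots,x_N$ by
decreasing key. For an even parameter $\Lambda$, put
\[
c=6,\quad \Delta=\Lambda^4,\quad \Theta=\Lambda^6,\quad L_i=i\Delta,\quad
Z=L_N,\quad T=2p_{\min}\Theta .
\]
We write $\Os(f)$ for a quantity bounded in absolute value by $f$ times a
polynomial in the size of the Q3 instance, independent of $\Lambda$. We take
$\Lambda$ to be a sufficiently large polynomial in that size.

Six stacks $s_1,\dots,s_6$ serve as \emph{tracks}. Their parameters are as
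follows, where $w_a=s_a-6-(a-1)$.
\begin{center}
\begin{tabular}{lrrrrrr}
\toprule
track $a$&1&2&3&4&5&6\\
\midrule
$s_a$&12&13&15&17&18&19\\
$w_a$&6&6&7&8&8&8\\
$\alpha_a$&878370&373188&189194&96872&39057&0\\
$\beta_a$&0&146395&178794&180094&192203&195285\\
\bottomrule
\end{tabular}
\end{center}
Put $\gamma=14401$, $\rho=\alpha_1-\gamma=863969$, and
$U=\rho+\beta_6=1059254$. The $\alpha_a$ decrease, the $\beta_a$ increase,
and for every $a$,
\begin{equation}\label{eq:balance}
\sum_{b>a}\beta_b=a\alpha_a+\gamma\,[a=1],\qquad
\sum_{b<a}\alpha_b=w_a\beta_a+\gamma\,[a=6].
\end{equation}

Variable $x_i$ is represented by a target, also called $x_i$, on track
$2\,\mathrm{cl}(x_i)-1$ with deadline $L_i-\Delta/2$. If $p_x$ is the $r$th
smallest position, put $u_x=rZ$ and $B_x=p_x\Theta$. The \emph{window} of $x$
is $[B_x-\Theta/4,B_x+\Theta/4)$. Its \emph{core} is the much shorter interval
$[B_x-10^6u_x,B_x+10^6u_x]$.

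An integer is \emph{vacant} on a track if no target of the track has it as
deadline. Let $\nu_x(t)$ be the number of vacant integers in $(D_x,t]$ on the
track of $x$. The remaining targets on the tracks form the
\emph{background}. Their deadlines are as follows.
\begin{itemize}
\item Track $a\in\{1,3,5\}$ has all deadlines in $(Z,T)$, except for one run
of vacant integers starting at $B_x-\Theta/2$ for each variable $x$. The
lengths are chosen so that $(Z,B_x]$ contains $\alpha_au_x-\nu_x(Z)$ vacant
integers if $x$ is on track $a$, and $\alpha_au_x+Z$ otherwise. These totals
increase with $p_x$, and each run has length $\Os(\Delta)$.
\item Track 2 has the deadlines $t\in[9o_2\Theta,T)$ that lie in
$[k\Theta-\Theta/4,k\Theta+\Theta/4)$ for some integer $k$. Track~4 is defined
in the same way, with $o_3-o_2$ in place of $o_2$.
\item Track 6 has the deadlines in $[B_x-\beta_6u_x,B_x+\rho u_x)$ for each
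$x$. We call these targets the \emph{markers} of $x$.
\end{itemize}
Tracks $1,\dots,5$ have no vacant integer in any window. On one track, a
variable with larger position has an earlier deadline. Hence, if $x$ is on
track $a$ and $t$ is in the window of $y$, then
\begin{equation}\label{eq:nu}
\nu_x(t)=\alpha_au_x\ \text{ if }y=x,\qquad
\nu_x(t)\ge\alpha_au_y+\Delta-1\ \text{ if }p_y<p_x .
\end{equation}

\subsection{Near-Optimal Assignments of the Background}\label{sec:background}

For an assignment of the background alone, let $J$ be its
cost~\eqref{eq:cost} minus the cost $C_B^0$ of the on-time assignment. Define
\[
e_a(t)=\#\{\text{background targets $j$ on track }a:\ \tau_j\le t<D_j\}.
\]
Since deadlines are distinct, $e_a(t+1)\ge e_a(t)-1$. A background target
\emph{crosses} $t$ if exactly one of $\tau_j$ and $D_j$ is at most $t$.

The \emph{bunch} at $x$ gives level $B_x$ to the targets of each track $a$
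with deadlines in $[B_x-\beta_au_x,B_x+\alpha_au_x]$. All other background
targets stay on time.

\begin{lemma}[Bunches]\label{lem:bunch}
The bunch at $x$ is admissible, has $e_a(B_x)=\alpha_au_x$, and has
$J=-\gamma Uu_x^2/2+\Os(\Delta)$.
\end{lemma}

Changes confined to different windows contribute additively to $J$. Put
$J^*=-\sum_x\gamma Uu_x^2/2$. The next lemma shows that bunching everywhere is
nearly optimal, and that no good assignment gets much farther ahead of the
deadlines.

\begin{lemma}[Stability]\label{lem:stable}
Every assignment of the background has $J\ge J^*-\Os(\Delta)$. If all markers
are on time and no marker deadline is crossed, then $J\ge0$. If
$J\le J^*+\eta$ with $\Delta\le\eta=\Os(\Theta)$, then:
\begin{itemize}
\item[(a)] $e_a(t)=\Os(\Lambda^3)$ if $t$ is farther than $\Delta$ from every
core;
\item[(b)] $e_a(t)\le\alpha_au_x+\Os(\Lambda^3)$ if $a\le5$ and $t$ is within
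$\Delta$ of the core of $x$;
\item[(c)] each level is crossed by $\Os(\Delta)$ targets;
\item[(d)] only $\Os(\eta)$ levels are crossed at all.
\end{itemize}
\end{lemma}

Let $\psi_x(t)$ be the own cost of variable $x$ at level $t$ plus the number
of inverted pairs it forms with the background. Let $\psi^0_x(t)$ be this
quantity for the on-time background. The function $\psi_x^0$ has slope $-6$
up to $D_x$ and slope between $6$ and $17$ afterward. Under~(c), we have
$\psi_x=\psi^0_x+\Os(\Delta)$.

A \emph{local assignment} for $x$ is an admissible assignment of the
background in which the targets with deadlines in the window of $x$ have
levels in that window, and all others are on time. Let $\Gamma_x^0$ be the
minimum of $J$ over local assignments. Let $\Gamma_x^1$ be the minimum of
$J+\psi_x(t)$ over local assignments and levels $t$ in the window, subject to
\begin{equation}\label{eq:release}
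\#\{j:\tau_j\le t\}-\#\{j:D_j\le t\}\ \ge\ \alpha_au_x .
\end{equation}
Here $j$ ranges over the background targets on the track $a$ of $x$.
By~\eqref{eq:nu}, condition~\eqref{eq:release} is necessary for $x$ to
satisfy~\eqref{eq:adm} at level $t$. It is sufficient if all lower variables
have level at most $t$.

\begin{lemma}[Local optima]\label{lem:local}
The values $\Gamma_x^0$ and $\Gamma_x^1$ can be computed in polynomial time,
and $\Gamma_x^1-\Gamma_x^0=\psi_x^0(B_x)+\Os(\Delta)$.
\end{lemma}

Lemmas~\ref{lem:bunch}--\ref{lem:local} are proved in
Appendix~\ref{app:background}.

\subsection{The Reservoir}\label{sec:reservoir}

Stacks 7 and 8 form the \emph{reservoir}. All stacks not yet mentioned have no
targets. The reservoir is designed to place a prescribed number $W_i$ of
stack-7 targets at level $L_i$. We require
\begin{equation}\label{eq:W}
8\Theta\le W_i=\Os(\Theta)\quad(1\le i\le N),\qquad W_N\ge4T.
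\end{equation}
For $i<N$, put
\[
M_i=2i\Lambda^3,\qquad
K_i=\Bigl\lfloor\Bigl(6-\frac{2i-1}{\Lambda}\Bigr)\frac{W_i}{7}\Bigr\rfloor .
\]
Put also $M_N=0$, $K_N=1$, and $F_i=\sum_{k\le i}(W_k-K_k)$.

Block $i$ of stack~8 consists of $M_i$ \emph{stops}, with consecutive
deadlines ending at $L_i$. Block $i$ of stack~7 consists of $K_i$ targets,
with consecutive deadlines ending at $L_i-F_i-\sum_{k<i}K_k$. Since
$W_i-K_i>Z$, these deadlines are negative, and block $i+1$ lies above block
$i$. Stack~7 also has $F_N$ \emph{spare} targets, with deadlines
$T+1,\dots,T+F_N$.

The \emph{standard assignment} gives level $L_i$ to block $i$ of both stacks
and to $W_i-K_i$ spare targets. It is admissible. Let $C_R$ denote the cost of
the reservoir alone, and $C_R^0$ its standard value.

\begin{lemma}[Rigidity of the reservoir]\label{lem:reservoir}
Assume~\eqref{eq:W}, and let $\chi:\mathbb Z\to[0,N+1]$ be nondecreasing.
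Every admissible assignment of the reservoir satisfies
\[
C_R(\tau)+\sum_j\chi(\tau_j)\ \ge\
C_R^0+\sum_{i=1}^N(W_i+M_i)\,\chi(L_i-\Delta/4).
\]
\end{lemma}

The proof is in Appendix~\ref{app:reservoir}.

We now choose the $W_i$. Given $\xi$, place $x$ at level $D_x$ if $\xi_x=0$
and in its window if $\xi_x=1$. Let $I(\xi)$ be the number of inverted pairs of
variables. If $\mathrm{cl}(x)<\mathrm{cl}(y)$, the pair contributes
\[
[k_x<k_y](1-\xi_x)(1-\xi_y)+\xi_x(1-\xi_y)+[p_x>p_y]\,\xi_x\xi_y .
\]
Since $p_x<p_y$ implies $k_x<k_y$, the coefficient of $\xi_x\xi_y$ is
$[x\sim y]$. Thus $I$ and $Q$ have the same quadratic part. Define
\[
\Phi(\xi)=C_R^0+C_B^0+I(\xi)+\sum_{x:\,\xi_x=1}\Gamma^1_x
+\sum_{i:\,\xi_{x_i}=0}\Bigl(\Gamma^0_{x_i}+\psi^0_{x_i}(D_{x_i})
+\sum_{k\ge i}(W_k+M_k)\Bigr).
\]
Choose the integer $Y_i=\sum_{k\ge i}W_k$ so that the linear coefficient of
$\xi_{x_i}$ in $\Phi$ equals $\lambda_{x_i}$. Then $\Phi-Q$ is constant.

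It remains to check~\eqref{eq:W}. For $x=x_i$, Lemma~\ref{lem:local} gives
$Y_i=\psi^0_x(B_x)-\psi^0_x(D_x)+\Os(\Delta)$. Each odd track has
$B_x+\Os(\Delta)$ deadlines below $B_x$. Tracks 2 and 4 have
\[
G=\tfrac12(B_x-9o_2\Theta)\quad\text{and}\quad
G'=\tfrac12\bigl(B_x-9(o_3-o_2)\Theta\bigr)
\]
such deadlines. Up to $\Os(\Delta)$, the value $Y_i$ is therefore
$8B_x+G+G'$, $9B_x-G+G'$, or $10B_x-G-G'$ for class $1$, $2$, or $3$,
respectively. In all three cases,
\[
Y_i=9\Theta\,(k_{x_i}-o_3/2)+\Os(\Delta).
\]
The keys are decreasing integers and $k_{x_N}\ge p_{\min}>9o_3$,
so~\eqref{eq:W} follows.

\subsection{Exactness of the Reduction}\label{sec:exact}

\begin{proposition}[Exactness]\label{prop:exact}
The minimum cost of an admissible assignment equals $\min_\xi\Phi(\xi)$.
\end{proposition}

\begin{proof}
Given $\xi$, use the standard reservoir assignment, and in the window of each
$x$ use a minimizer for $\Gamma_x^{\xi_x}$. Leave all other targets on time.
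If $\xi_x=1$, every variable lower than $x$ is on time or in an earlier window.
The assignment is therefore admissible, and its cost is $\Phi(\xi)$.

Conversely, let $\tau$ be optimal. Call $x$ \emph{early}, and put $\xi_x=0$,
if $\tau_x<D_x+\Delta/4$. Otherwise call it \emph{late} and put $\xi_x=1$. Let
\[
\chi(t)=\#\{x:\tau_x<t\}+[\text{some background target has level below }t].
\]
A reservoir target $j$ forms at least $\chi(\tau_j)$ inverted pairs with the
tracks. Let $\delta=1$ if some background target has level below $Z-\Delta/4$,
and $\delta=0$ otherwise. Lemma~\ref{lem:reservoir} gives
\begin{equation}\label{eq:lower}
C(\tau)\ge C_R^0+\sum_{x_i\text{ early}}\ \sum_{k\ge i}(W_k+M_k)
+\delta W_N+C_B^0+J+\sum_x\psi_x(\tau_x)+I_\tau ,
\end{equation}
where $I_\tau$ counts the inverted pairs of variables.

\emph{Step 1 (No late variable uses an earlier window).} Compare $\tau$ with
the assignment that has a standard reservoir, all bunches, and all variables
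on time. All costs involving variables are $\Os(\Theta)$, so
$J\le J^*+\Os(\Theta)$. Thus Lemma~\ref{lem:stable} applies. For a late $x$ on
track $a$, condition~\eqref{eq:adm} gives
\[
e_a(\tau_x)+N\ \ge\ \nu_x(\tau_x)\ \ge\ \Delta/4 .
\]
By part~(a), $\tau_x$ is within $\Delta$ of the core of some $y$. By part~(b)
and~\eqref{eq:nu}, we have $p_y\ge p_x$.

\emph{Step 2 (Each late variable uses its own window).} Now compare with the
assignment that has a standard reservoir, all bunches, the early variables on
time, and each late $x$ at $B_x$. It is admissible by Lemma~\ref{lem:bunch}.
Using~\eqref{eq:lower} and part~(c), we obtain
\[
\delta W_N+(J-J^*)
+\sum_{x\text{ late}}\bigl(\psi_x^0(\tau_x)-\psi_x^0(B_x)\bigr)
\le\Os(\Delta).
\]
Every term on the left is at least $-\Os(\Delta)$, and a variable in a later
window would contribute at least $\Theta$. Hence each late variable is within
$\Delta$ of its own core, $\delta=0$, and $J\le J^*+\Os(\Delta)$.

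\emph{Step 3 (The windows are independent).} By part~(d), only $\Os(\Delta)$
levels are crossed. For each $x$, choose an uncrossed level in
$(B_x-\Theta/4,B_x-\Theta/8)$ and one in $(B_x+\Theta/8,B_x+\Theta/4)$. Cut the
range of levels just after each chosen level. Every background target then has
its level and its deadline in the same segment.

Consequently, $J$ is the sum over the segments of the values obtained by
keeping $\tau$ in one segment and putting all other targets on time. A segment
without markers contributes at least $0$, by Lemma~\ref{lem:stable}. The
segment containing the core of $x$ yields a local assignment, so it
contributes at least $\Gamma_x^0$. If $x$ is late, this local assignment
satisfies~\eqref{eq:release} at $t=\tau_x$ and has the same value
$\psi_x(\tau_x)$. The segment and $\psi_x(\tau_x)$ then contribute at least
$\Gamma_x^1$ together.

\emph{Step 4 (Early variables).} Since $\delta=0$, an early $x$ has
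$\psi_x(\tau_x)=\psi^0_x(\tau_x)\ge\psi_x^0(D_x)$. If every early $x$ has
$\tau_x\ge D_x-\Delta/2$, then $I_\tau=I(\xi)$. Otherwise one of these
inequalities has a surplus of at least $3\Delta>I(\xi)$. In both
cases,~\eqref{eq:lower} gives $C(\tau)\ge\Phi(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A retrieval order is a certificate, so the problem is in NP. The construction
uses $19$ stacks, has polynomially many bins, and takes polynomial time by
Lemma~\ref{lem:local}. By Lemmas~\ref{lem:gul} and~\ref{lem:level} and
Proposition~\ref{prop:exact}, its minimum energy is $\min Q$ plus a constant
computable in polynomial time. Lemma~\ref{lem:q3} gives hardness. For $m>19$,
append stacks without targets.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Single-target retrieval sequencing is polynomial for at most three stacks and
strongly NP-hard from nineteen stacks on. With three stacks, only the last one
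can have an irregular set of waiting targets in an optimal order, and an
interval recursion handles it. In the hardness construction, three stacks have
such sets at the same time, and their waiting periods cross.

The complexity for $4\le m\le18$ remains open, and we do not claim that $19$ is
the threshold. It would also be useful to lower the exponent of the three-stack
algorithm and to determine how well the minimum energy can be approximated.

\appendix
\section{Appendix}

\subsection{The Three-Stack Counterexample}\label{app:conj}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
Take $c=1$, a large integer $k$, and $T$ sufficiently large in terms of $k$.
Targets with deadlines above $T$ are called spare.
\begin{itemize}
\item From top to bottom, stack~2 has a target $p$ with deadline $-T+2k-2$, a
target $p'$ with deadline $-3k-1$, \emph{regular} targets with deadlines
$0,\dots,7k$, and $2T-9k$ spare targets.
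\item Stack~3 has ten \emph{main} targets $x_0,x_1,y_1,\dots,y_8$ with
deadlines $0,3k,4k+1,\dots,4k+8$, and $T$ spare targets.
\end{itemize}
The \emph{reference assignment} gives level $T$ to $p$, $x_1$, and all spare
targets. It gives level $4k$ to $p'$ and to the regular targets with deadlines
at least $4k$. All other targets are on time. It is admissible. Let $\tau$ be
the levels of an optimal order, and charge each inverted pair to its stack-3
target.

\emph{Step 1 (Terms of order $T$).} Let $R$ be the sum of $T-\tau_j$ over all
spare targets. A main target at level $t$ has own cost at least
$T+2t-O_k(1)$. If $t<T-20$, it is also inverted with at least $2T-9k-R/20$ spare
targets. In either case it pays at least $3T-R/20-O_k(1)$. A regular target pays
at least $T-7k$. Each of $p$ and $p'$ pays its level plus a constant. Comparison
with the reference gives
\[
\tau_p+\tau_{p'}+R/2\le T+O_k(1).
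\]
If $\tau_p=T-d$, then~\eqref{eq:adm} requires at least $T-9k$ spare targets at
levels at most $T-d$. Hence $R\ge d(T-9k)$. It follows that $d=0$ and that $R$
and $t_0:=\tau_{p'}$ are $O_k(1)$.

All spare targets thus have level $T-O_k(1)$. A main target with
$\tau_j>D_j+9$ needs a spare target in~\eqref{eq:adm}, so its level is
$T-O_k(1)$. It then needs $T-O_k(1)$ spare targets, which forces $\tau_j=T$. Call
a main target \emph{far} if $\tau_j=T$, and \emph{near} if $\tau_j\le D_j+9$.

\emph{Step 2 (Terms of order $k$).} From here on, $O(1)$ is independent of $k$.
By Lemma~\ref{lem:chains}, regular targets have $\tau_j\le D_j$. Let $e(t)$
count those with $\tau_j\le t<D_j$. Up to a constant, they pay $\sum_te(t)$.
Condition~\eqref{eq:adm} for $p'$ gives $t_0\le4k$ and
\[
e(t)\ge e_0(t):=[t\ge t_0]\,(3k+t_0-t)^+ .
\]
The sum $\sum_te_0(t)$ does not depend on $t_0$.

A near target at level $t$ pays $3T-2k-2t-e(t)+O(1)$, and $t+e(t)$ is
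nondecreasing. Subtract the constant $3T-2k-3D_j$ from the payment of each main
target. A far target then pays $2k$, and a near target pays at least
$D_j-e(t_j)-O(1)$, where $t_j=\max(\tau_j,D_j)$.

We may replace $e$ by $e_0$ throughout at a loss of $O(1)$. Indeed, let $z$ be
the maximum of $e-e_0$ above level $4k$. In that range $e-e_0$ drops by at most
one per level, so its sum is at least $z^2/2\ge8z-32$. This covers the gains of
the $y_i$. The gains of $x_0$ and $x_1$ are covered by the terms of
$\sum_t(e-e_0)$ at their two distinct levels $t_j<4k$.

Up to a constant, the cost is therefore at least
\[
t_0+\sum_{j\text{ near}}\bigl(D_j-e_0(t_j)\bigr)
+2k\cdot\#\{\text{far targets}\}-O(1).
\]
With the same constant, the reference costs $14k+O(1)$.

Suppose that $t_0\le3k+9$. Each $y_i$ contributes at least $2k-O(1)$, and $x_0$
contributes at least $-3k$. The term $t_0$ and $x_1$ together contribute at
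least $2k$. The total is at least $15k-O(1)$, a contradiction.

Hence $t_0>3k+9$. Up to $O(1)$, the near contributions of $x_0$, $x_1$, and
$y_i$ are now $0$, $3k$, and $5k-t_0$. The total is at least $42k-7t_0-O(1)$, so
$t_0=4k-O(1)$. Moreover, $x_1$ is far and all other main targets are near, since
any other choice adds at least $k-O(1)$.

\emph{Step 3 (Failure of \textnormal{(D)}).} Within a level, stack~2 precedes
stack~3 by Lemma~\ref{lem:level}. Thus $y_1$ precedes $p$, whereas the higher
target $x_1$ does not. Likewise, the regular target with deadline $0$ precedes
$x_0$, whereas the higher target $p$ does not. Property~(D) fails for both
stacks.
\end{proof}

\subsection{Hardness of Q3}\label{app:q3}

\begin{proof}[Proof of Lemma~\ref{lem:q3}]
\emph{Step 1 (Spins on a grid).} Independent Set is NP-complete on planar graphs
of maximum degree three \citep{GJ}. Such a graph can be drawn in polynomial time
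on an $R\times R$ grid of polynomial size, with edges as internally disjoint grid
paths \citep{TT}. The independence number is
$-\min(2\sum_{uv}\xi_u\xi_v-\sum_v\xi_v)$. With $\sigma=2\xi-1$, computing it
amounts to minimizing $\sum_{uv}\sigma_u\sigma_v+\sum_v(\deg v-1)\sigma_v$.

On the path representing $uv$, give one grid edge the coupling $+1$ and the
others $-1$. Minimizing over the interior spins yields $\sigma_u\sigma_v$ plus a
constant. It is therefore NP-hard to minimize
\[
\mathcal H(\sigma)=\sum_{gg'}c_{gg'}\sigma_g\sigma_{g'}+\sum_gh_g\sigma_g,
\qquad\sigma_g\in\{-1,1\},
\]
on the grid, with $c_{gg'}\in\{-1,0,1\}$ and integers $|h_g|\le2$. Give grid point
$(i,j)$, $0\le i,j<R$, the number $g=iR+j(R+1)$. The numbers are distinct, and
each grid edge joins some $g$ to $g+R$ or $g+R+1$.

\emph{Step 2 (Gadgets).} We first use weighted sites. Adjacent sites contribute
the product of their weights and spins. Take $o_2=18$, $o_3=27R+22$, and an even
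number $\Omega$ that is a sufficiently large multiple of $R^2$. Grid point $g$
receives the following four sites.
\begin{center}
\begin{tabular}{lrrrr}
\toprule
position $-\,27g$&0&4&12&16\\
class&2&1&2&1\\
key $-\,27g$&18&4&30&16\\
weight&$\Omega$&$2\Omega$&$2\Omega$&$\Omega$\\
intended spin&$-\sigma_g$&$\sigma_g$&$-\sigma_g$&$\sigma_g$\\
\bottomrule
\end{tabular}
\end{center}
The spin of the last site has the linear coefficient $2\Omega h_g$. The adjacent
pairs have relative positions $(0,4)$, $(0,16)$, and $(12,16)$. Sites of different
gadgets are not adjacent. Thus any unintended spin pattern costs at least
$2\Omega^2$ extra within the gadget.

\emph{Step 3 (Links).} For each nonzero coupling $c_{gg'}$ with $g<g'$, add a site
of class~3 and weight~2 at position $27g+r$. If $g'=g+R$, use $r=2$ for coupling
$-1$ and $r=6$ for coupling $+1$. If $g'=g+R+1$, use $r=14$ and $r=10$,
respectively. Links are not adjacent to each other. The links and linear terms
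contribute $O(R^2\Omega)$ in absolute value, so every optimum has an intended
pattern in each gadget.

The weighted spin sum over the neighbors of a link is the sum over gadget sites
of smaller key minus the sum over gadget sites of smaller position. A complete
gadget sums to zero. The key of the link is $27g'+24$, $27g'+28$, $27g'+5$, or
$27g'+9$, so the first sum is $2\Omega\sigma_{g'}$. The second is
$\Omega c_{gg'}\sigma_g$. With its best spin, the link contributes
\[
-2\Omega\,|2\sigma_{g'}-c_{gg'}\sigma_g|
=-4\Omega+2\Omega\,c_{gg'}\sigma_g\sigma_{g'} .
\]
The minimum is therefore $2\Omega\min\mathcal H$ plus a known constant.

\emph{Step 4 (Removing the weights).} Multiply all positions and offsets by
$2\Omega$. Replace a site of weight $w$ by $w$ variables at consecutive positions,
sharing its linear coefficient equally. These twins are nonadjacent and have the
same neighbors, so some optimum gives them equal spins. Each variable now has an
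even spin coefficient $h_x$ and even degree. Substituting $\sigma=2\xi-1$ gives
$4Q$ plus a constant, with the integers $\lambda_x=(h_x-\deg x)/2$.
\end{proof}

\subsection{Bunches, Stability, and Local Optima}\label{app:background}

Put $d_j=(\tau_j-D_j)^+$. Relative to being on time, a background target changes
its own cost by $6(D_j-\tau_j)^++(s(j)-6)d_j$. A pair with $i$ on track $a$ and $j$
on track $b>a$ ceases to be inverted only if $D_i>D_j$ and $\tau_i\le\tau_j$. For
fixed $j$ and $a$, at most $d_j$ such targets $i$ have $D_i\le D_j+d_j$, and the
others are counted by $e_a(D_j+d_j)$. Therefore,
\begin{equation}\label{eq:J}
J\ \ge\ 6\sum_a\sum_te_a(t)
+\sum_b\ \sum_{j\text{ on track }b}
\Bigl[w_bd_j-\sum_{a<b}e_a(D_j+d_j)\Bigr].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bunch}]
A moved target with $D_j<B_x$ has at least $B_x-D_j$ lower targets at its level,
so the bunch is admissible. The value of $e_a(B_x)$ is immediate.

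Since $\alpha$ decreases and $\beta$ increases, the bunch creates no new inverted
pair. Since tracks $1,\dots,5$ have no vacancy in the window, every pair counted
above does cease to be inverted. Hence~\eqref{eq:J} holds with equality. Write
$X=\sum_{a<b}\alpha_a\beta_b$. Summing the arithmetic progressions gives
\[
J=u_x^2\Bigl(\tfrac12\sum_aa\alpha_a^2+\tfrac12\sum_bw_b\beta_b^2-X
+\tfrac12\gamma^2\Bigr)+O(u_x).
\]
The last term in the parentheses arises because the markers end $\gamma u_x$
levels before $e_1$ vanishes. By~\eqref{eq:balance}, the two sums equal
$X-\gamma\alpha_1$ and $X-\gamma\beta_6$. The parentheses thus equal $-\gamma U/2$.
\end{proof}

\begin{lemma}[Envelopes]\label{lem:env}
Let $e:\mathbb Z\to\mathbb R_{\ge0}$ have finite support and satisfy
$e(t+1)\ge e(t)-1$. For $\omega>0$, put
$\hat e(t)=\max_{t'\ge t}\bigl(e(t')-\omega(t'-t)\bigr)$.
\begin{itemize}
\item[(a)] For integers $y\le z$,
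\[
\sum_{y\le t<z}\hat e(t)\le\Bigl(1+\frac1\omega\Bigr)\sum_{y\le t<z}e(t)
+\frac{\hat e(z)^2}{2\omega}.
\]
\item[(b)] Let $0<\theta<1$, let $V$ consist of $q$ consecutive integers, and let
$V^+$ contain all integers within $q(1/\theta-1)+1$ of $V$. Then
\[
\theta\sum_{V^+}\hat e-\sum_V\hat e\ \ge\
-\frac{q^2}{2}\Bigl(\frac1\theta-1\Bigr)\frac{\omega}{1+\omega}-(1+\omega)q .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $\hat e(t)=\max\{e(t),\hat e(t+1)-\omega\}$. The increment
$\hat e(t+1)-\hat e(t)$ lies in $[-1,\omega]$, and it equals $\omega$ unless
$\hat e(t)=e(t)$. In both cases,
\[
\hat e(t)\le\Bigl(1+\frac1\omega\Bigr)e(t)
+\frac{\hat e(t+1)^2-\hat e(t)^2}{2\omega}.
\]
Summation gives (a).

For (b), take $V=\{0,\dots,q-1\}$, and put $g(t)=\hat e(\lfloor t\rfloor)$ and
$p=q/(1+\omega)$. The map $t\mapsto p+(t-p)/\theta$ sends $[0,q)$ into the range
covered by $V^+$. By the bounds on the increments, the left side is at least
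\[
\int_0^q\Bigl[g\Bigl(p+\frac{t-p}\theta\Bigr)-g(t)\Bigr]dt
\ \ge\ -\Bigl(\frac1\theta-1\Bigr)\frac{\omega p^2+(q-p)^2}{2}-(1+\omega)q .
\]
This is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
\emph{Step 1 (Splitting the cost of a delay).} For $a<b$, put
$\omega_{ab}=\alpha_a/\beta_b$, except that $\omega_{16}=\rho/\beta_6$.
By~\eqref{eq:balance}, $\sum_{a<b}\omega_{ab}=w_b$ for $b\ge2$. Let $\hat e_{ab}$
be the envelope of $e_a$ with slope $\omega_{ab}$, and put $S=\sum_ae_a$. The
bracket in~\eqref{eq:J} can be written as $\zeta_j-\sum_{a<b}\hat e_{ab}(D_j)$,
where
\begin{equation}\label{eq:slack}
\zeta_j\ge0,\qquad \zeta_j\ge6d_j-S(D_j+d_j).
\end{equation}

\emph{Step 2 (The lower bounds).} We collect the terms that depend on $e_a$. By
Lemma~\ref{lem:env}(a), $\sum_t\hat e_{ab}(t)\le(1+1/\omega_{ab})\sum_te_a(t)$.
For $2\le a\le5$, equation~\eqref{eq:balance} gives
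$\sum_{b>a}(1+1/\omega_{ab})=6$. No marker has a deadline outside the cores.
Hence the terms of $e_a$ total at least the sum of $\hat e_{a6}\ge e_a$ outside
the cores. The terms of $e_6$ total $6\sum_te_6(t)$.

For $a=1$, put $A=6-\sum_{b=2}^5(1+1/\omega_{1b})=U/\alpha_1$ and
$\omega=\omega_{16}$. The terms of $e_1$ total at least
\[
A\sum_te_1(t)-\sum_{\text{markers }j}\hat e_{16}(D_j).
\]
If all markers are on time and their deadlines are uncrossed, their brackets
in~\eqref{eq:J} are zero. They can then be omitted, which proves $J\ge0$ in this
case.

In general, $A\sum e_1\ge\theta\sum\hat e_{16}$ with
$\theta=A\omega/(1+\omega)=\rho/\alpha_1\in(0.98,1)$. Apply
Lemma~\ref{lem:env}(b) with the marker deadlines of $x$ as $V$ and its core as
$V^+$. This core contributes at least
\begin{equation}\label{eq:block}
-\frac{U^2u_x^2}{2}\Bigl(\frac1A-\frac{\omega}{1+\omega}\Bigr)-O(u_x),
\end{equation}
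which equals $-\gamma Uu_x^2/2-O(u_x)$. Altogether,
\begin{equation}\label{eq:main}
J\ \ge\ J^*-\Os(\Delta)+\frac12\sum_{t\text{ outside the cores}}S(t)
+\sum_j\zeta_j .
\end{equation}
This proves the first claim. From now on, assume $J\le J^*+\eta$, so both sums
in~\eqref{eq:main} are $\Os(\eta)$.

\emph{Step 3 (Parts (a), (c), and (d)).} If $t$ is farther than $\Delta$ from all
cores, the sum of $e_a$ over $[t,t+\Delta]$ is at least $\min(e_a(t),\Delta)^2/2$.
This gives~(a). Since $e_a$ drops by at most one per level and the cores have
length $\Os(\Delta)$, it also gives $\max S=\Os(\Delta)$.

By~\eqref{eq:slack}, only $\Os(\Theta/\Delta)$ targets have $d_j\ge\Delta+\max S$.
Every other target crossing $t$ is counted by $S(t)$ or has its deadline within
$\Delta+\max S$ of $t$. This gives~(c).

A target with $d_j>0$ crosses the levels in $[D_j,\tau_j)$. By~\eqref{eq:slack},
all but at most $\zeta_j$ of them lie in $[\tau_j-S(\tau_j),\tau_j)$. A target
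with $\tau_j<D_j$ crosses only levels with $S(t)>0$. The intervals $[t-S(t),t]$
with $S(t)>0$ cover $\Os(\Delta)$ levels as $t$ ranges over the cores, and
$\Os(\eta)$ levels as $t$ ranges outside them. This gives~(d).

\emph{Step 4 (Part (b)).} Let $\mathcal I=[B_x-\Theta/2,B_x+\Theta/2)$ and
$\eps=1/\Lambda$. We repeat Step~2 with slightly different parameters on
$\mathcal I$. To do so, we apply Lemma~\ref{lem:env}(a) separately to $\mathcal I$
and to the two remaining half-lines. The ends of $\mathcal I$ are at least
$\Theta/4$ from all cores. By Step~3, every envelope used is $\Os(\Lambda^3)$
there, so the boundary terms are $\Os(\Theta)$.

For $2\le a\le5$, use the slopes $\omega_{a6}+\eps$ and $\omega_{16}-\eps$ for the
markers of $x$. The bound for $e_a$ gains
\[
\Bigl(\frac1{\omega_{a6}}-\frac1{\omega_{a6}+\eps}\Bigr)\sum_{\mathcal I}e_a
=\eps\,(1+O(\eps))\,\frac{\beta_6^2}{\alpha_a^2}\sum_{\mathcal I}e_a ,
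\]
while~\eqref{eq:block} loses $\eps(1+O(\eps))\beta_6^2u_x^2/2$. For $a=1$, set
aside $\eps\sum_{\mathcal I}e_1$ and use $A-\eps$ on $\mathcal I$.
Then~\eqref{eq:block} loses $\eps(1+O(\eps))\alpha_1^2u_x^2/2$. In both cases the
perturbed $\theta$ stays in $(0.98,1)$, so the core still serves as $V^+$.

Since $J\le J^*+\Os(\Theta)$, we obtain
\[
\sum_{\mathcal I}e_a\le(1+O(\eps))\frac{\alpha_a^2u_x^2}{2}+\Os(\Theta/\eps)
=\frac{\alpha_a^2u_x^2}{2}+\Os(\Lambda^7).
\]
For $t$ within $\Delta$ of the core, the left side is at least $e_a(t)^2/2$. As
$u_x\ge\Lambda^4$, part~(b) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Consider only the targets with deadlines in the window. On each track, these
deadlines are consecutive. Let $\kappa_a(t)$ and $A_a(t)$ count the targets of
track $a$ with level at most $t$ and with deadline at most $t$, respectively.
Admissibility forces all levels to be at most the last deadline of the track.
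Moreover, the sum of $d_j$ over the track is at least
$\sum_t(A_a(t)-\kappa_a(t))^+$.

Conversely, take any count function that is complete by the last deadline. Hand
out its levels in increasing order. Give level $t$ to the unassigned target with
the largest deadline at most $t$; if there is none, give it to the unassigned
target with the smallest deadline. When $j$ receives a level $t>D_j$, all $t-D_j$
targets with deadlines in $(D_j,t]$ are already assigned. The result is
admissible and attains the bound on $\sum d_j$.

All other cost terms, and condition~\eqref{eq:release}, depend only on the counts
at consecutive levels. Hence $\Gamma^0_x$ and $\Gamma_x^1$ are shortest-path values
in an acyclic graph of polynomial size. A node consists of a level, six counts,
and a bit recording whether $x$ has been placed.

For the estimate, complete a local assignment with bunches in all other windows.
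Lemmas~\ref{lem:bunch} and~\ref{lem:stable} give
$\Gamma_x^0=-\gamma Uu_x^2/2+\Os(\Delta)$. The bunch at $x$ with $t=B_x$ then gives
$\Gamma_x^1\le\Gamma_x^0+\psi_x^0(B_x)+\Os(\Delta)$.

It follows that a completed minimizer for $\Gamma_x^1$ has
$J\le J^*+\Os(\Theta)$. By~\eqref{eq:release} and Lemma~\ref{lem:stable}(a), its
level $t$ is $B_x+\Os(\Delta)$. Part~(c) gives
$\psi_x(t)=\psi^0_x(B_x)+\Os(\Delta)$, which proves the reverse inequality.
\end{proof}

\subsection{Rigidity of the Reservoir}\label{app:reservoir}

\begin{proof}[Proof of Lemma~\ref{lem:reservoir}]
Write $\chi_i=\chi(L_i-\Delta/4)$, $M_{<i}=\sum_{k<i}M_k=i(i-1)\Lambda^3$, and
$\eps_i=6-7K_i/W_i$. For $i<N$, we have $\eps_i=(2i-1)/\Lambda+O(1/\Theta)$. Let
$\mu(t)$ be the number of stops with level below $t$, and put
$f(t)=\mu(t)+\chi(t)-6t$. Up to constants, a spare target pays $f(\tau_j)$, and a
target in a block of stack~7 pays $f(\tau_j)+7\tau_j$.

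Rank the spare targets by level. \emph{Group} $i$ consists of block $i$ of stack~7
and the spare targets with ranks in $(F_{i-1},F_i]$. Its \emph{excess} is its
payment minus $W_i(M_{<i}+\chi_i-\eps_iL_i)$. The excess of a stop in block $i$ is
its own cost plus $\chi(\tau_j)-\chi_i$, minus its own cost at level $L_i$. We must
show that the total excess is nonnegative.

\emph{Step 1 (One level for each group).} By~\eqref{eq:adm}, if a target in block
$i$ of stack~7 has level $t$, then at least $F_i+t-L_i$ spare targets have level at
most $t$. For $i=N$, this shows that the top target has level at most $Z$. So do
at least $F_N-Z\ge F_{N-1}$ spare targets.

Let $t$ be the minimum of $Z$ and the levels in block $i$, and let $t_i$ minimize
$f$ on $[0,t]$. Since $f(t)+7t$ is increasing, each member of the block pays at
least $f(t_i)+7t_i$. All but at most $g_i:=(L_i-t_i)^+$ spare targets of the group
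have level at most $t$, and these pay at least $f(t_i)$. The others have level at
most $Z_i$, where $Z_i=Z$ for $i<N$ and $Z_N=T$. They pay at least
$-6Z_i\ge f(t_i)-7Z_i$, because $f(t_i)\le f(0)\le N+1$. The excess of group $i$ is
therefore at least
\begin{equation}\label{eq:group}
W_i\bigl[z_i+\chi(t_i)-\chi_i+\eps_i(L_i-t_i)\bigr]-7Z_ig_i,
\qquad z_i:=\mu(t_i)-M_{<i}.
\end{equation}

\emph{Step 2 (Stops).} Let $\delta_i$ be the maximum of $(\tau_j-L_i)^+$ over the
stops of block $i$, with $\delta_0=\delta_N=0$. By~\eqref{eq:adm}, at least
$\delta_i$ stops of later blocks have level at most $L_i+\delta_i$. In particular,
$\delta_i=\Os(\Lambda^3)$ and $\delta_{N-1}=0$.

The own cost of a stop has slope $-6$ before its deadline and slope $2$ after it.
A stop of block $i$ can gain from $\chi$ only below level $L_i-\Delta/4$, where
its excess is positive. Its excess is thus always at least
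\begin{equation}\label{eq:stop}
-2\min\{(L_i-\tau_j)^+,M_i\}.
\end{equation}

\emph{Step 3 (A displaced group).} Call group $i$ \emph{displaced} unless
$L_i-\Delta/4\le t_i\le L_i+\delta_i$. If it is not displaced, then
$z_i\ge\delta_{i-1}$ and $\chi(t_i)\ge\chi_i$. Its excess is then at least
$-\Os(\Lambda^8)$.

For group $N$, the coefficient of $g_N=Z-t_N$ in~\eqref{eq:group} is
$6W_N-7-7T\ge4W_N$. Its excess is nonnegative if it is not displaced, and at
least $W_N(\Delta-\Os(\Lambda^3))\ge\Lambda^9$ otherwise.

For $i<N$, let $k\ge1$ be minimal with $t_i\le L_k+\delta_k$. Then
$\mu(t_i)\ge M_{<k}$, and the bracket in~\eqref{eq:group} is at least
\[
(k-i)^2\Lambda^3+\eps_i(L_k+\delta_k-t_i)-\Os(\Lambda^2).
\]
For a displaced group, either $k\ne i$ or $t_i<L_i-\Delta/4$. The bracket is then
at least $\Lambda^3/4-\Os(\Lambda^2)$, so the excess is at least $\Lambda^9$. This
outweighs all negative excesses, which total $\Os(\Lambda^8)$. We may thus assume
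that no group is displaced.

\emph{Step 4 (No displaced group).} Now $z_i$ counts the stops in blocks
$i,i+1,\dots$ with level below $t_i$. By~\eqref{eq:stop}, the stops of block $i$
have total excess at least $-2M_i(z_i+g_i)$. Together with~\eqref{eq:group}, the
total excess is at least
\[
\sum_{i<N}\bigl[(W_i-2M_i)z_i+(W_i\eps_i-7Z-2M_i)g_i-W_i\eps_i\delta_i\bigr].
\]
The coefficient of $g_i$ is positive, because $W_i\eps_i\ge8\Lambda^5$. For
$i<N-1$, the negative term is covered by $(W_{i+1}-2M_{i+1})z_{i+1}$, since
$z_{i+1}\ge\delta_i$ and $W_i\eps_i=\Os(\Lambda^5)$. Finally, $\delta_{N-1}=0$.
Hence the sum is nonnegative.
\end{proof}

\end{document}
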